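# The Price of Learning a Local Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel steering methods, such as Local EGOP Learning, try to recover from data the Mahalanobis metric that an oracle would use at each point. We determine how much is lost when the oracle is removed, over all bounded regression functions and all estimators. For metrics that steer $d$ directions in $\mathbb R^D$, $2\le d<D$, the risk grows by a factor $n^{1/2-\Theta(1/d)}$, with bounds on the exponent that do not involve $D$. Thus learning the metric can nearly square the required sample size, and up to logarithms it never costs more. For unrestricted metrics the factor is $n^{1/2-\Theta(1/D)}$. Up to logarithms, it is exactly $n^{1/3}$ for unrestricted metrics in three dimensions, and exactly $n^{1/3}$ for diagonal metrics in every dimension $D\ge3$. Steering a single direction costs only logarithms in every dimension. The main upper bound rests on a quantitative set-pair inequality for ellipsoids.

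## 1 Problem and approach

A function of many variables may vary along only a few directions near each point, with directions that change from point to point. Kokot et al. (2026) call the resulting regression problem *continuous index learning*. They estimate $f(x)$ by a kernel average whose covariance $\Sigma$ is adapted to $x$, and they bound its local error by

$$
W(\mu)+\frac1{n\sqrt{\det\Sigma}},\qquad W(\mu)=\int\nabla f^T\Sigma\,\nabla f\,d\mu,\quad \mu=N(x,\Sigma). \tag{1}
$$

The ideal $\Sigma$ minimizes (1), but it depends on $f$. Their algorithm searches for it greedily, using the expected gradient outer product (EGOP). Their rates assume either an oracle for the EGOP or a bound on the error of the estimated gradients.

We ask how close *any* estimator can come to the ideal choice. Call $E=\{v:v^T\Sigma^{-1}v<1\}$ a *window*, where $0\prec\Sigma\preceq I/4$. Write $|E|$ for its volume and $\operatorname{osc}(f;A)=\sup_Af-\inf_Af$. The *ideal risk* of a family $\mathcal E$ of windows at sample size $m$ is

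$$
R_m(f)=\int_{[0,1]^D}r_m(f,x)\,dx,\qquad r_m(f,x)=1\wedge\inf_{E\in\mathcal E}\Big\{\operatorname{osc}(f;x+E)^2+\frac1{m|E|}\Big\}. \tag{2}
$$

This is the usual bias-variance bound for an oracle that averages the responses over the best window at each point. It is the analogue of (1) with the bias measured in the supremum norm. The *price* of the family is

$$
\mathcal P_n(\mathcal E)=\inf_{\hat f}\ \sup_{|f|\le1}\ \frac{\mathbb E\|\hat f-f\|^2}{R_n(f)}.
$$

The *rank* of a window is the number of eigenvalues of $\Sigma$ below the cap $1/4$. It counts the directions treated as informative. A *pancake* is a window whose $D-1$ longest axes are equal. We find the following prices, up to powers of $\log n$.

| Windows | Lower bound | Upper bound |
|---|---|---|
| Rank at most $d$, $\ 2\le d<D$ | $n^{\frac12-\frac1{2d}}$ | $n^{\frac12-\frac1{8d+2}}$ |
| All, $\ D\ge4$ | $n^{\frac12-\frac1{2D-2}}$ | $n^{\frac12-\frac1{4D+2}}$ |
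| All, $\ D=3$ | $n^{1/3}$ | $n^{1/3}$ |
| Diagonal $\Sigma$, $\ D\ge3$ | $n^{1/3}$ | $n^{1/3}$ |
| Pancakes, $\ D\ge2$ | $1$ | $1$ |

The difficulty is that $f$ can look constant on a wrong window $E'$, which meets the right window $E$ only in a set too small for the data to detect. Our starting point is the inequality

$$
|E\cap E'|\,|E+E'|\ge|E|\,|E'|. \tag{3}
$$

If $E+E'$ is small, the intersection is large and the data expose the wrong window. If $E+E'$ is large, the two windows cross robustly. We show that a short list of correct windows then rules out all such errors at once, and that the list can be learned.

Section 3 describes the estimator, Section 4 states the results, and Appendix A proves them. The main contributions are:

1. An oracle inequality for every family of windows and every bounded $f$, governed by a combinatorial *crossing number* of the family.
2. Bounds on the crossing number of ellipsoids, with exponent $2d$ for rank $d$ in any ambient dimension.
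3. Functions with nearly parametric ideal risk that no estimator learns faster than $n^{-1/2-1/(2d)}$. This obstruction also applies to smooth functions and to the objective (1).
4. The exact exponent for diagonal metrics in every dimension $D\ge3$, and for all metrics in dimension three.

## 2 Background and Related Work

Comparison with an ideal spatially varying smoother goes back to Donoho and Johnstone (1994). Lepski, Mammen and Spokoiny (1997) showed that a scalar bandwidth can be selected at each point at logarithmic cost. Their argument uses the fact that the windows are nested.

Anisotropic windows are not nested. Kerkyacharian, Lepski and Picard (2001) and Lepski (2015) select among diagonal bandwidths. The closest general result is that of Goldenshluger and Lepski (2008), whose rule also allows rotations. Their benchmark uses an integrated bias, which requires the *same* kernel to be accurate on average around $x$. The benchmark (2) lets every point choose its own window. Serdyukova (2026) finds a logarithmic pointwise price for an unknown orientation that is constant in space.

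In image processing, locally oriented kernels appear in kernel steering (Takeda, Farsiu and Milanfar, 2007). Near-optimal rates for planar edge models were obtained by Donoho (1999), Polzehl and Spokoiny (2003), and Maleki, Narayan and Baraniuk (2013). Our test of a window against its sub-windows follows Polzehl and Spokoiny.

When $f$ factors through projection onto a manifold of positive reach, intrinsic rates are attained by deep networks (Cloninger and Klock, 2021) and, under further conditions, by anisotropic local regression (Wu and Maggioni, 2026). These are worst-case rates over a structured class, whereas we compare with the oracle function by function. Wu and Maggioni also report gaps in the recurrence analysis of Kokot et al. We do not use that analysis.

Several tools are borrowed. The crossing bound adapts the exterior-algebra proof of the skew Bollobás inequality (Lovász, 1977; Frankl, 1982), with a volume argument similar to those used for the eluder dimension (Russo and Van Roy, 2013). Describing a predictor by a short list of corrections is the idea of sample compression (Littlestone and Warmuth, 1986). We select the list by complexity regularization (Barron, 1991). One lower bound perturbs a convex body in the manner of Dudley (1974).

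## 3 The Certified Steering Algorithm

Fix a family $\mathcal E$ and a threshold $\sigma\in[1/n,1]$. For a large constant $C_0$, set

$$
\lambda=C_0\log n,\qquad m=\sqrt{n/(\lambda\sigma)}.
$$

We first discretize. The shortest semi-axis of a window $E$ is at least $|E|/2$. Take an $n^{-3}$-net of the covariances of those $E\in\mathcal E$ with $|E|\ge1/n$, and shrink the corresponding windows by a factor of four. This gives a family $\mathcal E_n\subset\frac14\mathcal E$ of polynomial size such that each of those $E$ satisfies

$$
\tfrac18E\subset E'\subset\tfrac12E\quad\text{for some }E'\in\mathcal E_n. \tag{4}
$$

Let $\mathcal G$ be the grid of mesh $n^{-2}$ in $[0,1)^D$.

A *claim* is a triple $(E,\epsilon,\alpha)$ with $E\in\mathcal E_n$, tolerance $\epsilon\in\{1,\frac12,\frac14,\dots\}$ and value $\alpha\in n^{-1}\mathbb Z\cap[-1,1]$, subject to $|E|\ge1/(m\epsilon^2)$. It is *true at* $x$ if $|f-\alpha|\le\epsilon$ on $x+E$.

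A *certificate* $(y,E,\epsilon,\alpha)$ is a claim attached to a point $y\in\mathcal G$. It *refutes* the claim $(E',\epsilon',\alpha')$ at $x$ if

$$
(y+E)\cap(x+E')\ne\emptyset\quad\text{and}\quad|\alpha-\alpha'|>\epsilon+\epsilon'.
$$

A true certificate never refutes a true claim.

**Algorithm 1 (Certified Steering).**

1. Split the sample in half. Let $\bar Y_A$ be the mean response of the first half over the set $A$, or $0$ if $A$ holds no observation.
2. Say that $(E',\epsilon',\alpha')$ *passes* at $x\in\mathcal G$ if $|\bar Y_{x+E\cap E'}-\alpha'|\le2\epsilon'$ for every $E\in\mathcal E_n$ with $|E\cap E'|\ge\lambda/(n\epsilon'^2)$.
3. For a list $\mathcal H$ of certificates and $x\in\mathcal G$, consider the claims that pass at $x$ and are not refuted by $\mathcal H$. Let $g_{\mathcal H}(x)$ be the value of one with least tolerance, or $0$ if there is none. Extend $g_{\mathcal H}$ by rounding down to the grid.
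4. Let $N$ be the number of possible certificates. Return the $g_{\mathcal H}$ that minimizes the residual sum of squares on the second half plus $4(|\mathcal H|+1)\log(2N)$.

Step 4 is an exhaustive search. For $\sigma=1$ the empty list suffices, so that step can be dropped and the running time is polynomial in $n$ for fixed $D$.

## 4 Theoretical analysis

### 4.1 Assumptions and Notation

We observe $Y_i=f(X_i)+\xi_i$ for $i=1,\dots,n$. The $X_i$ are iid on $[0,1)^D$, $D\ge2$, with density between $p_0>0$ and $p_1<\infty$. The $\xi_i$ are iid standard Gaussian, independent of the design.

The function $f$ is Borel, with values in $[-1,1]$. We extend it periodically and read sets modulo $\mathbb Z^D$ when counting observations. No smoothness is assumed. The norm $\|\cdot\|$ is that of $L^2([0,1]^D)$, and (2) is an outer integral if necessary.

Constants $c,C>0$ depend only on $D,p_0,p_1$, and $n$ exceeds such a constant. We write $A\lesssim B$ for $A\le CB\log^Cn$. For $1\le m\le n$,

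$$
1/m\le R_m(f)\le(n/m)\,R_n(f). \tag{5}
$$

Enlarging $\mathcal E$ can only decrease $R_n$, and hence can only increase the price.

### 4.2 Risk Control via Crossing Numbers

A *$\sigma$-crossing sequence* is a sequence of triples $(x_i,E_i,E_i')$, each consisting of a point and two windows, such that

$$
|E_i+E_i'|>\sigma\ \text{ for all }i,\qquad(x_i+E_i)\cap(x_j+E_j')=\emptyset\ \text{ for all }i<j.
$$

The *crossing number* $\mathcal B(\sigma)$ is the greatest length of such a sequence with $x_i\in[0,1]^D$ and $E_i,E_i'\in\frac14\mathcal E$. It does not depend on $f$, and $\mathcal B(1)=0$.

**Theorem 1 (Oracle Inequality).** For every $\mathcal E$, $\sigma$ and $f$, Algorithm 1 satisfies

$$
\mathbb E\|\hat f-f\|^2\le C\Big(R_m(f)+\frac{(1+\mathcal B(\sigma))\log n}{n}\Big),\qquad m=\sqrt{\frac{n}{\lambda\sigma}}.
$$

With $\sigma=1$, this says that $n$ observations without the oracle are worth about $\sqrt n$ observations with it. Smaller $\sigma$ improves the exchange rate until the crossing number intervenes.

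**Lemma 1 (Crossing Numbers).** For $0<\sigma\le1$:

- (a) for all windows, $\mathcal B(\sigma)\le C\sigma^{-D}\log(2/\sigma)$;
- (b) for windows of rank at most $d$, $\mathcal B(\sigma)\le C\sigma^{-2d}\log(2/\sigma)$;
- (c) for diagonal windows, $\mathcal B(\sigma)\le C\sigma^{-1}\log^D(2/\sigma)$.

These bounds hold however thin the individual windows are.

### 4.3 One Steered Direction

A pancake cuts a small ball about its center into two parts. This separation allows the length of a description of $f$ to be charged to the ideal risk itself.

**Theorem 2 (Pancakes).** For the family of pancakes, there is an estimator such that $\mathbb E\|\hat f-f\|^2\le C(\log n)^{D+3}R_n(f)$ for every $f$.

For $D=2$ every window is a pancake. For $D=3$, inscribing a pancake in each window turns out to be optimal.

**Corollary 1 (Three Dimensions).** For $D=3$ and the family of all windows, the same estimator satisfies $\mathbb E\|\hat f-f\|^2\lesssim R_{n^{2/3}}(f)$ for every $f$.

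### 4.4 Lower Bounds

**Theorem 3 (Hard Instances).** For each $n$ there are finite families $\{f_\theta\}$ with the following properties.

(a) If $D\ge3$, there is a family with $R_n(f_\theta)\le C\log^2n/n$ for diagonal windows of rank at most two, and

$$
\inf_{\hat f}\max_\theta\mathbb E\|\hat f-f_\theta\|^2\ge c\,n^{-2/3}.
$$

(b) If $2\le d<D$, there is a family with $R_n(f_\theta)\le C\log^dn/n$ for windows of rank at most $d$, and

$$
\inf_{\hat f}\max_\theta\mathbb E\|\hat f-f_\theta\|^2\ge c\,n^{-\frac12-\frac1{2d}}.
$$

In (b), $f_\theta$ is the indicator of a thin plate with a convex hole. At a point of the plate, the oracle averages along the plate, parallel to a supporting plane of the hole. At a point of the hole, it averages perpendicularly to the plate. Both windows are large and have no bias, but choosing between them requires knowing the boundary of the hole.

Because the ideal windows have no bias, the conclusion carries over to the objective (1). Define

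$$
G_n(f)=\int_{[0,1]^D}1\wedge\inf_{0\prec\Sigma\preceq I/4}\Big\{W(N(x,\Sigma))+\frac1{n\sqrt{\det\Sigma}}\Big\}\,dx .
$$

**Proposition 1 (EGOP Objective).** Both minimax lower bounds of Theorem 3 also hold for families of $C^\infty$ functions with $G_n(f)\lesssim1/n$.

### 4.5 The Price of Steering

**Theorem 4 (Main Result).**

1. For windows of rank at most $d$, $2\le d<D$, we have $n^{\frac12-\frac1{2d}}\lesssim\mathcal P_n\lesssim n^{\frac12-\frac1{8d+2}}$.
2. For all windows and $D\ge4$, we have $n^{\frac12-\frac1{2D-2}}\lesssim\mathcal P_n\lesssim n^{\frac12-\frac1{4D+2}}$.
3. For all windows when $D=3$, and for diagonal windows when $D\ge3$, we have $n^{1/3}\lesssim\mathcal P_n\lesssim n^{1/3}$.
4. For pancakes, we have $c\le\mathcal P_n\lesssim1$.

Each upper bound $n^\rho$ holds in a stronger form: a single estimator satisfies $\mathbb E\|\hat f-f\|^2\lesssim R_{n^{1-\rho}}(f)$ for every $f$.

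In particular, for $D\ge5$, allowing the metric to rotate raises the price by a power of $n$.

**Example 1 (Irregular Index).** Suppose that $f$ is $1$-Lipschitz, and that every point is the center of a $(D-d)$-dimensional disc of radius $1/2$ on which $f$ is constant. The discs need not vary continuously. Thickening them gives $R_m(f)\le Cm^{-2/(d+2)}$. The polynomial-time version of Algorithm 1 therefore has risk $\lesssim n^{-1/(d+2)}$, an exponent free of $D$.

**Example 2 (Saddle Edges).** The loss also occurs on a classical class that does not depend on $n$. Let $D=2k+1$ and $\gamma=1/(20k)$. Put $\phi_0(y,y')=\frac12+\gamma(|y|^2-|y'|^2)$ for $y,y'\in[0,1]^k$. Consider the boundary fragments $f(y,y',z)=\mathbf 1\{z>\phi(y,y')\}$ (Korostelev and Tsybakov, 1993), where the value, gradient and Hessian of $\phi-\phi_0$ have norm at most $\gamma$. The ideal risk is $O(n^{-4/(D+3)})$, while the minimax risk is at least $cn^{-2/(D+1)}$. For large $D$, removing the oracle nearly halves the exponent.

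## 5 Discussion and Future Work

The existence of good local metrics gives an estimator only about half of the oracle's exponent in general. No refinement of the EGOP recursion can change this. To attain the full oracle rate with several steered directions, one needs assumptions linking the metrics at different points, such as the manifold hypothesis.

For unrestricted metrics with $D\ge4$ we have not found the exact exponent. Our bounds on its distance from $1/2$ differ by a factor that tends to two. Improving Lemma 1(a) is a two-sided relative of the incidence problem of Cohen, Pohoata and Zakharov (2025).

The upper bounds concern local averages with bias measured by oscillation, and their constants and logarithmic powers depend on $D$. Only the estimator with price $\sqrt{n\log n}$ is shown to run in polynomial time. Efficient selection of certificates, and the extension to local polynomials, remain open.

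## References

- Barron, A. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*.
- Cloninger, A. and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks* 141.
- Cohen, A., Pohoata, C. and Zakharov, D. (2025). Lower bounds for incidences. *Invent. Math.*
- Donoho, D. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27.
- Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Frankl, P. (1982). An extremal problem for two families of sets. *European J. Combin.* 3.
- Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.
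- Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121.
- Kokot, A., Hemmady, A., Thiyageswaran, V. and Meila, M. (2026). Local EGOP for continuous index learning. arXiv:2601.07061.
- Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.
- Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* 43.
- Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*.
- Maleki, A., Narayan, M. and Baraniuk, R. (2013). Anisotropic nonlocal means denoising. *Appl. Comput. Harmon. Anal.* 35.
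- Polzehl, J. and Spokoiny, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* 31.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
- Takeda, H., Farsiu, S. and Milanfar, P. (2007). Kernel regression for image processing and reconstruction. *IEEE Trans. Image Process.* 16.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

## A Proofs

### A.1 Supporting Arguments

*Proof of (3).* Let $A_y=E\cap(y+E')$. By Fubini, $|E||E'|=\int_{E+E'}|A_y|\,dy$. Both windows are convex and symmetric, so $\frac12(A_y-A_y)\subset E\cap E'$. The Brunn–Minkowski inequality then gives $|A_y|\le|E\cap E'|$. ∎

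**Lemma 2 (Selecting a List).** Let $g_{\mathcal H}$ be fixed $[-1,1]$-valued functions indexed by the finite lists over an alphabet of size $N$. Put $\Delta_{\mathcal H}=(|\mathcal H|+1)\log(2N)$. If $\hat{\mathcal H}$ minimizes $\sum_{i\le n}(Y_i-g_{\mathcal H}(X_i))^2+4\Delta_{\mathcal H}$, then

$$
\mathbb E\|g_{\hat{\mathcal H}}-f\|^2\le C\min_{\mathcal H}\big\{\|g_{\mathcal H}-f\|^2+\Delta_{\mathcal H}/n\big\}.
$$

*Proof.* Let $P$ be the design law, $u_{\mathcal H}=g_{\mathcal H}-f$, and $Z_{\mathcal H}=\sum_i\big(u_{\mathcal H}(X_i)^2-2\xi_iu_{\mathcal H}(X_i)\big)$. For a number $u$ with $u^2\le4$,

$$
\mathbb Ee^{-(u^2-2\xi u)/4}=e^{-u^2/8}\le1-u^2/16.
$$

Hence $V_{\mathcal H}=nPu_{\mathcal H}^2/16-Z_{\mathcal H}/4-\Delta_{\mathcal H}$ satisfies $\sum_{\mathcal H}\mathbb Ee^{V_{\mathcal H}}\le\sum_{\mathcal H}e^{-\Delta_{\mathcal H}}\le1$. By Jensen's inequality, $\mathbb EV_{\hat{\mathcal H}}\le0$. Since $\hat{\mathcal H}$ minimizes $Z_{\mathcal H}/4+\Delta_{\mathcal H}$, we get $\mathbb E\,Pu_{\hat{\mathcal H}}^2\le4Pu_{\mathcal H}^2+16\Delta_{\mathcal H}/n$ for every $\mathcal H$. The density bounds finish the proof. ∎

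### A.2 Risk Control via Crossing Numbers

*Proof of Theorem 1.*

**The good event.** Consider the sets $A=x+E\cap E'$ with $x\in\mathcal G$, $E,E'\in\mathcal E_n$ and $|A|\ge\lambda/n$. There are at most $n^C$ of them, with $C$ independent of $C_0$. By Chernoff's bound, each holds at least $p_0n|A|/5$ points of the first half, except with probability $e^{-c\lambda}$. Given this, its mean noise is at most $\sqrt{\lambda/(n|A|)}$ in absolute value, except with probability $2e^{-c\lambda}$. For large $C_0$, all these statements hold together with probability at least $1-1/n$.

The complementary event adds at most $4/n$ to the risk, so we work on the good event. On it, every true claim passes.

At each grid point $x$ that has a true claim, fix one of least tolerance, $(E_x,\epsilon_x,\alpha_x)$. Call a claim $(E',\epsilon',\alpha')$ *misleading* at $x$ if it passes at $x$, $\epsilon'\le\epsilon_x$, and $|\alpha'-\alpha_x|>4\epsilon_x$.

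**Misleading claims cross robustly.** Suppose that a claim passes at $x$, with $\epsilon'\le\epsilon_x$ and $|E_x+E'|\le\sigma$. By (3) and $|E_x|\ge1/m$,

$$
|E_x\cap E'|\ge\frac1{\sigma m^2\epsilon'^2}=\frac{\lambda}{n\epsilon'^2}.
$$

So $\bar Y_{x+E_x\cap E'}$ is within $2\epsilon'$ of $\alpha'$ by the test, and within $\epsilon_x+\epsilon'$ of $\alpha_x$ by the good event. This gives $|\alpha'-\alpha_x|\le4\epsilon_x$. Every misleading claim therefore has $|E_x+E'|>\sigma$.

**A short list refutes them all.** Start with an empty list. Visit the grid points that have true claims in increasing order of $\alpha_x+\epsilon_x$. At $x$, check whether some misleading claim with $\alpha'>\alpha_x$ is still unrefuted. If so, record the triple $(x,E_x,E')$ and append the certificate $(x,E_x,\epsilon_x,\alpha_x)$. This certificate refutes every misleading claim at $x$.

The recorded triples form a $\sigma$-crossing sequence. Indeed, if $y$ was recorded before $x$, the claim recorded at $x$ satisfies

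$$
\alpha'-\epsilon'>\alpha_x+\epsilon_x\ge\alpha_y+\epsilon_y .
$$

The certificate at $y$ did not refute it, so $(y+E_y)\cap(x+E')=\emptyset$.

A symmetric pass, in decreasing order of $\alpha_x-\epsilon_x$, handles $\alpha'<\alpha_x$. The combined list $\mathcal H$ has length at most $2\mathcal B(\sigma)$. It refutes every misleading claim and no true claim. Hence $|g_{\mathcal H}(x)-\alpha_x|\le4\epsilon_x$ wherever a true claim exists.

**Comparison with the oracle.** Let $x'\in[0,1)^D$ round down to $x\in\mathcal G$, and put $r=r_m(f,x')\ge1/n$. We show that $|g_{\mathcal H}(x')-f(x')|\le C\sqrt r$. This is trivial unless $r$ is below a small constant.

In that case, pick $E\in\mathcal E$ with $\operatorname{osc}(f;x'+E)^2+1/(m|E|)\le2r$. Then $|E|\ge1/m\ge1/n$, so (4) provides $E'\in\mathcal E_n$. Since $|x-x'|\le\sqrt D/n^2$, we have $x+E'\subset x'+E$. Thus there is a true claim at $x$, and $\epsilon_x\le C\sqrt r$. Also $x'\in x+E_x$, because $|E_x|\ge1/n$. Therefore $|g_{\mathcal H}(x')-f(x')|\le5\epsilon_x\le C\sqrt r$.

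Integrating gives $\|g_{\mathcal H}-f\|^2\le CR_m(f)$. Apply Lemma 2 to the second half of the sample, conditionally on the first, with $N\le n^C$. ∎

*Proof of Lemma 1.* Let $B$ be the open unit ball. Comparing support functions shows that windows with covariances $\Sigma,\Sigma'$ satisfy

$$
(\Sigma+\Sigma')^{1/2}B\subset E+E'\subset\sqrt2\,(\Sigma+\Sigma')^{1/2}B. \tag{6}
$$

**A local bound.** We first show that, for a small constant $\kappa$, any $\sigma$-crossing sequence whose points lie in a set of diameter $\kappa\sigma$ has length at most $C\log(2/\sigma)$.

Put $\eta=\kappa^2\sigma^2$. For $i<j$ we have $x_i-x_j\notin E_i+E_j'$. By (6), the least eigenvalue of $\Sigma_i+\Sigma_j'$ is then at most $\eta$, and the others are at most $1$. Using (6) also for $i=j$, we obtain

$$
0\le\det(\Sigma_i+\Sigma_j')\le\eta\quad(i<j),\qquad\det(\Sigma_j+\Sigma_j')\ge c\sigma^2 .
$$

Expanding the determinant of a sum into complementary minors gives

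$$
\det(\Sigma_i+\Sigma_j')=\sum_{|I|=|J|}\pm\det(\Sigma_i)_{I,J}\,\det(\Sigma_j')_{I^c,J^c}=\langle a_i,b_j\rangle,
$$

where $a_i,b_j\in[-1,1]^s$ and $s=\binom{2D}{D}$. Choose $\kappa$ so small that $\langle a_j,b_j\rangle\ge2s\eta$.

Let $K_j\subset[-1,1]^s$ be the convex hull of $\pm\eta e_1,\dots,\pm\eta e_s$ and $\pm a_1,\dots,\pm a_{j-1}$. Then $|\langle\cdot,b_j\rangle|\le\eta$ on $K_j$. Let $V$ be the area of the section $K_j\cap b_j^\perp$. By symmetry and Brunn–Minkowski, no parallel section is larger, so $|K_j|\le2V\eta/|b_j|$.

The body $K_{j+1}$ contains the double cone over this section with apexes $\pm a_j$. Hence

$$
|K_{j+1}|\ge\frac{2V\langle a_j,b_j\rangle}{s\,|b_j|}\ge2|K_j|.
$$

The volumes start at $(2\eta)^s/s!$ and never exceed $2^s$. This proves the local bound.

(a) Cover $[0,1]^D$ by $C\sigma^{-D}$ cubes of diameter $\kappa\sigma$, and apply the local bound in each.

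(b) By (a), we may assume $2d<D$. Each $E_i\cap E_i'$ contains a centered $(D-2d)$-dimensional disc of radius $1/8$. For any choice of $y_i\in x_i+\frac12(E_i\cap E_i')$, we have $y_i+\frac12E_i\subset x_i+E_i$, and likewise for $E_i'$. So the triples $(y_i,\frac12E_i,\frac12E_i')$ form a $2^{-D}\sigma$-crossing sequence.

Cover $[-1,2]^D$ by a grid of $C\sigma^{-D}$ cubes of diameter $2^{-D}\kappa\sigma$. Each set $x_i+\frac12(E_i\cap E_i')$ meets at least $c\sigma^{-(D-2d)}$ cubes. By the local bound, each cube meets at most $C\log(2/\sigma)$ of these sets. Double counting gives the result.

(c) For an index $i$ and a coordinate $k$, let $h_k$ be the larger of the $k$th semi-axes of $E_i$ and $E_i'$, rounded down to a power of two. Then $\prod_kh_k\ge c\sigma$, so $c\sigma\le h_k\le1$. The *type* of $i$ records each $h_k$ and which of the two windows attains it. There are at most $C\log^D(2/\sigma)$ types.

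If $i<j$ have the same type, then $E_i+E_j'$ contains each segment $(-h_k,h_k)e_k$. By convexity it contains the box $\prod_k(-h_k/D,h_k/D)$. The difference $x_i-x_j$ lies outside this box, so each type has at most $C/\prod_kh_k\le C/\sigma$ indices. ∎

### A.3 One Steered Direction

For a dyadic cube $S$ of side $\ell$, let $B_S\subset B_S^*$ be the concentric open balls of radii $D\ell$ and $21D\ell$. Each is contained in the corresponding ball of the parent cube. A *sheet* of $S$ is the intersection of $B_S^*$ with a hyperplane that meets $B_S$. For a connected set $\Gamma\subset B_S^*$, define

$$
H_S(\Gamma)=\operatorname{conv}\bigcup\{\pi\cap B_S:\ \pi\text{ is a sheet contained in }\Gamma\}.
$$

**Lemma 3 (Slabs).** Suppose that $\Gamma$ contains a sheet. Then $H_S(\Gamma)$ lies in an intersection $P_S(\Gamma)$ of at most two closed half-spaces whose interior misses $H_S(\Gamma')$ for every connected $\Gamma'\subset B_S^*$ disjoint from $\Gamma$.

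*Proof.* Rescale the radii to $1$ and $21$. Two disjoint sheets make an angle $\vartheta$ with $\sin\vartheta<1/10$. To see this, start at the point of the first sheet closest to the center. It is at distance less than $2$ from the second hyperplane, which can be reached by moving less than $2/\sin\vartheta$ within the first.

Fix a sheet $\pi_0\subset\Gamma$ and call its normal vertical. Call a sheet *foreign* if it misses $\Gamma$. If there is none, take $P_S(\Gamma)=\mathbb R^D$. Otherwise, all foreign sheets and all sheets in $\Gamma$ make an angle of sine at most $1/5$ with $\pi_0$. Over the horizontal open unit disc, they are therefore graphs of affine functions, and these graphs lie in $B_S^*$.

Being connected, $\Gamma$ lies on one side of each foreign sheet. Call that sheet *upper* if $\Gamma$ is below it, and *lower* otherwise. Over the disc, the supremum of the sheets in $\Gamma$ is convex. It is at most the infimum of the upper sheets, which is concave. So an affine function $l^+$ lies between the two. Define $l^-$ likewise. Let $P_S(\Gamma)$ be the region above $l^-$ and below $l^+$, omitting a constraint if there is no sheet of that kind.

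Finally, $\Gamma'$ lies on one side of $\pi_0$, so its sheets are all upper or all lower. Thus $H_S(\Gamma')$ lies weakly above $l^+$ or weakly below $l^-$. ∎

*Proof of Theorem 2.* Put $L=\lceil\log_2n\rceil$. We approximate $f$ by a short list of simple operations and apply Lemma 2.

**Tolerances.** The function $r_n(f,\cdot)$ is upper semicontinuous, since a slightly shrunken pancake can be slightly translated inside the original. Let $\epsilon(x)$ be the least power of two with $\epsilon(x)^2>r_n(f,x)$. It is measurable and periodic, takes values in $[n^{-1/2},2]$, and satisfies $\|\epsilon\|^2\le4R_n(f)$.

Call $x$ *good* if $\epsilon(x)\le1$. A good point is the center of a pancake $T_x$ with

$$
\operatorname{osc}(f;T_x)\le\epsilon(x),\qquad|T_x|\ge\frac1{n\,\epsilon(x)^2}.
$$

Its *band* is $I(x)=[(j-3)\epsilon(x),(j+3)\epsilon(x)]$, where $j\epsilon(x)$ is the multiple of $\epsilon(x)$ nearest to $f(x)$.

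**Operations.** We use the dyadic subcubes of $[0,1)^D$ of side at least $\ell_0$, where $\ell_0$ is the largest power of two with $42D\ell_0\le1/(2n)$. For a good $x\in S$, let $\Gamma_S(x)$ be the connected component of $f^{-1}(I(x))\cap B_S^*$ containing $x$. Say that $x$ is *anchored* in $S$ if $x\in H_S(\Gamma_S(x))$.

Every good point is anchored in its cube of side $\ell_0$, because the equatorial disc of $T_x$ contains a sheet through $x$. Let $S(x)$ be the largest cube such that $x$ is anchored in it and in all its smaller cubes. The *operation* of $x$ is the triple

$$
(S,I,\Gamma)=\big(S(x),\,I(x),\,\Gamma_{S(x)}(x)\big).
$$

It acts on a function $g$ by replacing $g(y)$ with the nearest point of $I$, for every $y\in S\cap\operatorname{int}P_S(\Gamma)$.

**Each operation carries ideal risk.** We claim that for every operation there is a measurable $A\subset\Gamma$ with

$$
\int_A\epsilon^2\ge\frac{c}{nL^D}. \tag{7}
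$$

Let $x$ be a point with this operation, and let $\ell$ be the side of $S$. If $S$ has a parent $S'$, put $H=H_{S'}(\Gamma_{S'}(x))$. If $S$ is the unit cube, put $H=\emptyset$. In both cases $H$ is convex and $x\notin H$.

We construct points $x_0=x,x_1,\dots$ in $\Gamma\setminus H$ such that

$$
\epsilon(x_i)\le2^{-i}\epsilon(x),\qquad|x_i-x|\le i\ell/L,\qquad|f(x_i)-f(x)|\le(2-2^{1-i})\,\epsilon(x).
$$

The first condition forces $i\le L/2$, so the construction must stop.

Given $x_i$, we have $|f-f(x)|\le(2-2^{-i})\epsilon(x)$ on $T_{x_i}$. Hence $T_{x_i}\subset f^{-1}(I)$. The radius of $T_{x_i}$ is less than $84D\ell$. This is clear when $S$ is the unit cube. Otherwise, a radius of $84D\ell$ or more would give a sheet of $S'$ through $x_i$ inside $\Gamma_{S'}(x)$, and would put $x_i$ in $H$.

Shrink $T_{x_i}$ about $x_i$ by the factor $1/(84DL)$, and call the result $T$. It is connected and lies in $f^{-1}(I)\cap B_S$, so $T\subset\Gamma$. The convex set $H$ misses the center of $T$, so it contains at most one of each pair $x_i\pm v$. Thus $|T\setminus H|\ge|T|/2$.

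If some $y\in T\setminus H$ has $\epsilon(y)\le\epsilon(x_i)/2$, set $x_{i+1}=y$. If not, then $\epsilon\ge\epsilon(x_i)$ on $A=T\setminus H$, and (7) follows from $\epsilon(x_i)^2|T_{x_i}|\ge1/n$.

**Counting operations.** A point lies in $B_S^*$ for at most $CL$ cubes, and its value lies in at most $CL$ bands. For a given cube and band, distinct components are disjoint. So the sets $A$ of distinct operations overlap at most $CL^2$ times. They all lie within a bounded distance of the unit cube. Summing (7) shows that the number $J$ of distinct operations is finite, with

$$
J\le CL^{D+2}\,nR_n(f).
$$

**Accuracy.** Start from $g=0$ and apply all operations in order of decreasing cube size. Every band meets $[-1,1]$, so $g$ stays in $[-1,1]$.

Let $x$ be a good point outside the boundaries of the $J$ slabs. Its own operation puts $g(x)$ in $I(x)$. Suppose that a later operation $(S_1,I_1,\Gamma_1)$ acts at $x$. Then $x\in S_1\subset S(x)$, so $x$ is anchored in $S_1$. If $I_1$ and $I(x)$ were disjoint, then $\Gamma_1$ and $\Gamma_{S_1}(x)$ would be disjoint, and Lemma 3 would give $x\notin\operatorname{int}P_{S_1}(\Gamma_1)$. So the two bands meet, and projection onto $I_1$ maps $I(x)$ into itself.

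Thus at the end $|g(x)-f(x)|\le4\epsilon(x)$. The same bound is trivial at points that are not good. Hence $\|g-f\|^2\le64R_n(f)$.

**Selection.** Within the unit cube, every half-space agrees up to volume $1/n$ with a member of a fixed family of $n^C$ half-spaces. Substituting these changes $g$ on a set of volume at most $2J/n$. The operations now come from a fixed alphabet of size $n^C$. Lemma 2 gives risk at most $C\big(R_n(f)+(J+1)L/n\big)\le CL^{D+3}R_n(f)$. ∎

*Proof of Corollary 1.* A window $E$ with semi-axes $1/2\ge a_1\ge a_2\ge a_3$ contains the pancake with semi-axes $a_2,a_2,a_3$. Since $a_2^2a_3\ge(a_2a_3)^{3/2}\ge(a_1a_2a_3)^{3/2}$, this pancake has volume at least $c|E|^{3/2}$. Moreover,

$$
1\wedge\frac1{n|E|^{3/2}}\le\frac1{n^{2/3}|E|}.
$$

So $r_n$ for pancakes is at most $Cr_{n^{2/3}}$ for all windows. Apply Theorem 2. ∎

### A.4 Lower Bounds

We use two standard facts. First, by direct integration, for every $a>0$,

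$$
\int_{[0,1]^k}1\wedge\frac1{a\,t_1\cdots t_k}\,dt\le\frac{C\log^k(2+a)}{a}. \tag{8}
$$

Second, let $A_1,\dots,A_J$ be disjoint sets of a common volume $v\le C/n$. Suppose that flipping the $j$th bit of $\theta\in\{0,1\}^J$ changes $f_\theta$ by $\pm\mathbf 1_{A_j}$. The laws for neighboring $\theta$ then have Kullback–Leibler divergence at most $np_1v/2\le C$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ has worst-case expected Hamming error at least $cJ$. Decoding each bit by the nearer of the two candidates in $L^2(A_j)$ gives

$$
\inf_{\hat f}\max_\theta\mathbb E\|\hat f-f_\theta\|^2\ge cJv. \tag{9}
$$

In the next proof, all unspecified semi-axes equal $1/2$, and null sets are ignored.

*Proof of Theorem 3(a).* Let $M=\lceil n^{1/3}\rceil$, $\delta=1/M$ and $I_j=[(j-1)\delta,j\delta)$. On the unit cube, define

$$
f_\theta(x)=\begin{cases}0,&x_1\ge\delta,\\1,&x_1<\delta\le x_2,\\\theta_j,&x_1,x_2<\delta,\ x_3\in I_j.\end{cases}
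$$

By (9) with $J=M$ and $v=M^{-3}$, the minimax risk is at least $cn^{-2/3}$.

Each of the first two regions is a box constrained in at most two coordinates. At a point of such a box, use the diagonal window whose semi-axes in those coordinates are the distances to the nearer faces. It has no oscillation, so by (8) these regions contribute at most $C\log^2n/n$.

Now consider the $j$th cell of the third region. If $\theta_j=1$, then $f_\theta=1$ on the whole box $\{x_1<\delta,\ x_3\in I_j\}$. If $\theta_j=0$, then $f_\theta=0$ on the whole box $\{x_2<\delta,\ x_3\in I_j\}$. Use the windows of that box. The cell occupies a length $\delta$ of the box's free coordinate, so it contributes at most $C\delta\log^2n/n$. There are $1/\delta$ cells. ∎

*Proof of Theorem 3(b).*

**The hole.** Put $k=d-1$, $\rho=1/(10d)$, $M=\lceil n^{1/(2d)}\rceil$ and $\delta=\rho/M$. Divide $[0,\rho]^k$ into $J=M^k$ cubes $Q_a$ of side $\delta$, indexed by their centers $a$. For $\theta\in\{0,1\}^J$, define

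$$
\Phi_\theta(y)=2\langle a,y\rangle-|a|^2-\theta_a\,\delta\operatorname{dist}(y,\partial Q_a),\qquad y\in Q_a.
$$

The first two terms equal $|y|^2-|y-a|^2$, so $\Phi_\theta$ is continuous. It is convex on each cube. Across a common facet of two cubes, the normal derivative of the affine part jumps by $2\delta$, and that of the last term jumps by at least $-2\delta$. Hence $\Phi_\theta$ is convex, and so is

$$
K_\theta=\{(y,z):y\in[0,\rho]^k,\ \Phi_\theta(y)\le z\le\rho\}\subset[-\rho,\rho]^d .
$$

Switching on $\theta_a$ adds to $K_\theta$ a pyramid of volume $c\delta^{k+2}$. The body is a union of $J$ truncated prisms and at most $J$ pyramids, and hence of at most $CJ$ simplices.

**The plate.** Write a point as $(p,w,\dots)$, with $p\in[-\frac12,\frac12)^d$ and $w\in[0,1)$. Set

$$
f_\theta=\mathbf 1\{0<w<1/J,\ p\notin K_\theta\},
$$

extended periodically. Each bit controls a set of volume $v=c\delta^{k+2}/J$, which is of order $M^{-2d}$ and so of order $1/n$. By (9), the minimax risk is at least $cJ/n\ge cn^{-1/2-1/(2d)}$.

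**The ideal risk.** Let $t$ be the distance from $w$ to $\{0,1/J,1\}$. In each of three regions we give a window on which $f_\theta$ is constant.

*Off the plate, $w>1/J$.* Use semi-axis $t$ along $w$. By (8), the contribution is at most $C\log n/n$.

*On the plate, $w<1/J$ and $p\notin K_\theta$.* Use semi-axis $t$ along $w$, and semi-axis $t'=\rho\wedge\operatorname{dist}(p,K_\theta)$ along one direction in $\mathbb R^d$, chosen as follows.

- If some coordinate of $p$ has absolute value at least $2\rho$, take that coordinate direction. The window then misses all periodic copies of $K_\theta$.
- Otherwise, take the direction from $p$ to its nearest point in $K_\theta$. The window misses $K_\theta$ by convexity. It is too short to reach another copy, since $2\rho+\frac12<1-\rho$.

By convexity, the set of $p\notin K_\theta$ with $t'\le s$ has volume at most $Cs$. So (8) bounds the contribution by $C\log^2n/n$.

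*In the hole, $w<1/J$ and $p\in K_\theta$.* The function vanishes on $K_\theta\times\mathbb R^{D-d}$. Any ellipsoid in $K_\theta$ centered at $p$ therefore yields a window of rank at most $d$ and of comparable volume.

Let $p$ lie in one of the simplices $\Delta$, with barycentric coordinates $\beta_0,\dots,\beta_d$ labeled so that $\beta_0$ is the largest. The parallelepiped $\{|\beta_j'-\beta_j|<\beta_j/d,\ 1\le j\le d\}$ lies in $\Delta$. It contains an ellipsoid centered at $p$ of volume $c|\Delta|\beta_1\cdots\beta_d$. By (8) with $a=cn|\Delta|$, the integral of $r_n$ over $p\in\Delta$ is at most $C\log^dn/n$. There are at most $CJ$ simplices, and $w$ ranges over a length $1/J$. The contribution is thus at most $C\log^dn/n$. ∎

*Proof of Proposition 1.* Let $\tilde f_\theta$ be the convolution of $f_\theta$ with a standard mollifier of radius $n^{-3}$. Then $|\nabla\tilde f_\theta|\le Cn^3$. The jumps of $f_\theta$ in a period lie on at most $Cn$ hyperplanes, so $\|\tilde f_\theta-f_\theta\|^2\le Cn^{-2}$.

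Convolution does not increase $L^2$ distances, so neighboring laws still have bounded divergence. The argument for (9) therefore applies to data drawn from $\tilde f_\theta$. Replacing $f_\theta$ by $\tilde f_\theta$ in the loss changes the bound by a constant factor and $O(n^{-2})$.

Suppose that $f_\theta$ is constant on $x+E$, where $E$ has covariance $\Sigma$ and $|E|\ge1/n$. Then $\tilde f_\theta$ is constant on $x+\frac12E$. Put $\Sigma'=\Sigma/(C_1\log n)$. For a large constant $C_1$, the law $N(x,\Sigma')$ gives mass at most $n^{-8}$ to the complement of $x+\frac12E$. Hence

$$
W(N(x,\Sigma'))+\frac1{n\sqrt{\det\Sigma'}}\le\frac C{n^2}+\frac{C\log^{D/2}n}{n|E|}.
$$

If $|E|<1/n$, use the cap $1$ instead. Integrating over the windows in the proof of Theorem 3 gives $G_n(\tilde f_\theta)\lesssim1/n$. ∎

*Details for Example 2.* The edge satisfies $0.4\le\phi\le0.6$. Points with $z\notin[\frac14,\frac34]$ use horizontal windows and contribute at most $C\log n/n$.

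Take any other point, at height $r$ above the edge. Let $t_j,t_j'$ be the distances of $y_j,y_j'$ from $\{0,1\}$, and put $T=\prod_jt_jt_j'$. Along a step $(s,s')$, the function $\phi$ exceeds its linearization by at most

$$
\tfrac32\gamma|s|^2-\tfrac12\gamma|s'|^2 .
$$

So $f=1$ on the parallelepiped of steps with $|s_j|\le c\sqrt r\,t_j$, $|s_j'|\le ct_j'$, and vertical component within $cr$ of $\langle\nabla\phi,(s,s')\rangle$. It contains a window of volume $cTr^{1+k/2}$. Below the edge, exchange the roles of $s$ and $s'$.

Integrating over $r$ gives $C(nT)^{-2/(k+2)}$, which is integrable in $(y,y')$. Thus $R_n(f)\le Cn^{-2/(k+2)}=Cn^{-4/(D+3)}$.

For the lower bound, perturb $\phi_0$ by $J\asymp h^{-2k}$ disjoint smooth bumps of width $h=n^{-1/(2k+2)}$ and height $ch^2$. Then (9) gives risk at least $ch^2=cn^{-2/(D+1)}$. ∎

### A.5 The Price of Steering

*Proof of Theorem 4.* Lemma 1 gives $\mathcal B(\sigma)\lesssim\sigma^{-q}$ for $\sigma\ge1/n$. Here $q=2d$ for rank at most $d$, $q=D$ for all windows, and $q=1$ for diagonal windows. Take $\sigma=n^{-1/(2q+1)}$ in Theorem 1, and put $m_0=n^{(q+1)/(2q+1)}$. Then $m=m_0/\sqrt\lambda$ and $\mathcal B(\sigma)/n\lesssim1/m_0$. By (5),

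$$
\mathbb E\|\hat f-f\|^2\lesssim R_{m_0}(f)\le n^{\frac12-\frac1{4q+2}}\,R_n(f).
$$

The remaining upper bounds follow from Theorem 2, Corollary 1 and (5).

The lower bound in part 1 is Theorem 3(b). Part 2 follows by taking $d=D-1$, since the price is monotone in the family. Part 3 follows from Theorem 3(a) in the same way. For part 4, the constant functions $0$ and $n^{-1/2}$ have ideal risk at most $C/n$ and laws of bounded divergence, so every estimator has risk at least $c/n$ on one of them. ∎
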